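# A Two-Sample Proof of the Learning Rate for Kernel-Based k-Partite Ranking on Ontology Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity between the concepts of an ontology can be computed from a ranking function learned on its graph. Gao and Xu gave a learning rate for the k-partite ranking algorithm that performs regularization in a reproducing kernel Hilbert space. We give a short proof that uses no generalization bound and quotes no concentration inequality. The algorithm is run on two independent samples. Its excess error is controlled by the distance between the two outputs, and stability makes this distance small. The loss need not be bounded, and the constants improve. We also show that the original hypotheses force the loss to be constant in the ranking function. The original statement is therefore true, but its expected error must be reweighted to cover losses such as the hinge loss. Both versions are proved.

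## 1. Introduction and Motivations

An ontology can be represented by a graph whose vertices are concepts. Given a score $f$ on the vertices, two concepts are regarded as similar when their scores are close. If the graph is a tree, its $k$ branches divide the concepts into classes, and $f$ can be learned by k-partite ranking. The main theorem of Gao and Xu [1, Theorem 5] bounds the error of the function learned by a kernel regularization scheme.

Their proof follows Agarwal and Niyogi [2] and Bousquet and Elisseeff [3]. After establishing stability, it bounds the mean gap between expected and empirical error by exchanging sample points. It then applies McDiarmid's inequality twice and takes a union bound. Even when trimmed to one use of McDiarmid's inequality, this route has two probabilistic steps, one for a mean and one for the deviation from it. Another route compares the output with the population minimizer, using subdifferential calculus, a representer theorem, and concentration in Hilbert space. See [4], and [5] for pairwise losses. Deeper moment inequalities give rates faster than the one considered here; see [6] for pairwise losses and [7, 8] for pointwise losses.

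The work closest to ours is that of Liu, Lugosi, Neu, and Tao [9]. They deduced from an inequality of Pinelis [10] that the output of a stable algorithm concentrates in norm. They then passed to error bounds through Rademacher complexity, contraction, and a further concentration inequality. Comparisons of the minimizers for two data sets also appear in the deterministic analysis of Raginsky and Recht [11].

The contribution of this paper is a direct passage from closeness of outputs to excess error, given by (10) below. Since the difference of two independent outputs has mean zero, no mean has to be estimated, and only one probabilistic step remains. The two lemmas we use are known in substance, and we prove both in full.

Section 2 gives the setting and results. Sections 3 and 4 contain the entire proof of the learning rate. Section 5 derives the inequality in the form stated in [1] and discusses the normalization of the error.

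## 2. Formal Setting and Main Results

Let the finite vertex set $V$ be partitioned into classes $V_1,\dots,V_k$, called rates. Let $\mathcal D$ be a probability measure on $V$ with $p_a=\mathcal D(V_a)>0$, and let $\mathcal D_a$ be its conditional distribution on $V_a$. Let $(\mathcal H_K,\|\cdot\|)$ be a reproducing kernel Hilbert space on $V$ with $K(v,v)\le\kappa^2$, where $\kappa>0$. The reproducing property gives $|f(v)|\le\kappa\|f\|$.

**Definition 1.** A ranking loss $l(f,v,v')\ge0$ is *$\sigma$-admissible*, where $\sigma>0$, if for all $f,g\in\mathcal H_K$ and $v,v'\in V$,
$$|l(f,v,v')-l(g,v,v')|\le\sigma\big(|f(v)-g(v)|+|f(v')-g(v')|\big).$$

Throughout, $l$ is $\sigma$-admissible and convex in $f$. For a sample $T=(t_1,\dots,t_M)$ and $\lambda>0$, the algorithm of [1] is
$$\widehat{er}_T(f)=\frac1{M^2}\sum_{a<b}\ \sum_{i:\,t_i\in V_a}\ \sum_{j:\,t_j\in V_b}l(f,t_i,t_j),\qquad f_T=\arg\min_{f\in\mathcal H_K}\big\{\widehat{er}_T(f)+\lambda\|f\|^2\big\}.\tag{1}$$
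The minimizer exists and is unique, since the objective is continuous, coercive, and strictly convex on a finite-dimensional space.

**Definition 2.** The *unweighted* and *weighted* expected errors are
$$er_l(f)=\sum_{a<b}\mathbf E_{v\sim\mathcal D_a,v'\sim\mathcal D_b}\,l(f,v,v'),\qquad er_l^{w}(f)=\sum_{a<b}p_ap_b\,\mathbf E_{v\sim\mathcal D_a,v'\sim\mathcal D_b}\,l(f,v,v').$$
The *mean empirical error* of a fixed $f$ is $R(f)=\mathbf E_T\,\widehat{er}_T(f)$.

The theorem in [1] is stated for $er_l$, while its proof identifies $er_l$ with $R$ (see the proof of Lemma 18 there). In fact, for independent draws from $\mathcal D$, counting the $M(M-1)$ ordered pairs of distinct indices gives
$$R=(1-1/M)\,er_l^w.\tag{2}$$
We treat all three errors, beginning with $R$.

**Theorem 3.** *Let $t_1,\dots,t_M$ be independent. For any $0<\delta<1$, with confidence at least $1-\delta$,*
$$R(f_T)\le\inf_{g\in\mathcal H_K}\big\{R(g)+\lambda\|g\|^2\big\}+\frac{4\sigma^2\kappa^2}{\lambda}\sqrt{\frac{\ln(2/\delta)}{M}}.\tag{3}$$

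The points need not be identically distributed, so samples with prescribed class sizes are included.

**Corollary 4.** *Let $T$ be drawn independently from $\mathcal D$, and consider either of the following cases:*

*(a) $\mathcal E=er_l$, and $l(f,v,v')\le B$ for all $f\in\mathcal H_K$ and $v,v'\in V$;*

*(b) $\mathcal E=R$ or $\mathcal E=er_l^w$, the loss may be unbounded, and $B\ge0$ is arbitrary.*

*Let $f^*\in\mathcal H_K$ satisfy $\mathcal E(f^*)\le\inf_{\mathcal H_K}\mathcal E+1/M'$ for some $M'>0$. For any $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal E(f_T)\le\inf_{\mathcal H_K}\mathcal E+\lambda\|f^*\|^2+\frac1{M'}+\frac{16\sigma^2\kappa^2}{\lambda M}+\Big(\frac{24\sigma^2\kappa^2}{\lambda}+B\Big)\sqrt{\frac{\ln(2/\delta)}{2M}}.\tag{4}$$
*Moreover, $16$, $24$, and $B$ may be replaced by $2$, $4\sqrt2$, and $0$.*

Case (a) is Theorem 5 of [1] as stated. It holds for a degenerate reason, and we do not count that as the simplification. The substance is case (b), which covers the hinge loss.

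## 3. Stability Analysis

By admissibility, each map $f\mapsto l(f,v,v')$ is $2\sigma\kappa$-Lipschitz on $\mathcal H_K$. Each unordered pair of indices contributes at most one term to (1). Hence there are at most $M^2/2$ terms, and fewer than $M$ of them involve any given index. Therefore
$$\widehat{er}_T\ \text{ is $\sigma\kappa$-Lipschitz},\tag{5}$$
and, if $T$ and $T'$ differ in one point,
$$\widehat{er}_T-\widehat{er}_{T'}\ \text{ is $(4\sigma\kappa/M)$-Lipschitz}.\tag{6}$$
The new point may have any rate. Our first lemma is the standard stability estimate [3, 12].

**Lemma 5.** *If $T$ and $T'$ differ in one point, then $\|f_T-f_{T'}\|\le2\sigma\kappa/(\lambda M)$.*

*Proof.* Put $J_T=\widehat{er}_T+\lambda\|\cdot\|^2$ and $h=f_{T'}-f_T$. For $0<u<1$, minimality and convexity give
$$J_T(f_T)\le J_T(f_T+uh)\le(1-u)J_T(f_T)+uJ_T(f_{T'})-\lambda u(1-u)\|h\|^2.$$
Rearranging, dividing by $u$, and letting $u\to0$ gives $\lambda\|h\|^2\le J_T(f_{T'})-J_T(f_T)$. Add the same inequality with $T$ and $T'$ interchanged. By (6),
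$$2\lambda\|h\|^2\le(\widehat{er}_T-\widehat{er}_{T'})(f_{T'})-(\widehat{er}_T-\widehat{er}_{T'})(f_T)\le\frac{4\sigma\kappa}{M}\|h\|.\tag{7}$$
The result follows. ∎

The second lemma is an elementary Hilbert space form of the hyperbolic cosine estimate of Pinelis [10]; see also [13].

**Lemma 6.** *Let $\Phi$ be an $\mathcal H_K$-valued function of independent random variables $X_1,\dots,X_N$, each taking finitely many values. Suppose that changing $X_i$ alone moves $\Phi$ by at most $c_i$ in norm. Then*
$$\mathbf E\cosh\|\Phi\|\le\cosh\|\mathbf E\Phi\|\ \prod_{i=1}^N\cosh c_i.\tag{8}$$

*Proof.* First let $N=1$. Write $c=c_1$, $x=\mathbf E\Phi$, $r=\|x\|$, and $d=\Phi-x$, so that $\mathbf Ed=0$ and $\|d\|\le c$. Then
$$\|\Phi\|^2\le U:=r^2+2\langle x,d\rangle+c^2.$$
The variable $U$ lies in $[(r-c)^2,(r+c)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt u=\sum_{m\ge0}u^m/(2m)!$ is increasing and convex for $u\ge0$. Bounding it by its chord gives
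$$\mathbf E\cosh\|\Phi\|\le\mathbf E\cosh\sqrt U\le\frac{\cosh(r-c)+\cosh(r+c)}2=\cosh r\,\cosh c.\tag{9}$$
For general $N$, apply (9) to $X_N$ with the other variables fixed. The average $\mathbf E_{X_N}\Phi$ satisfies the hypothesis with $c_1,\dots,c_{N-1}$, so induction completes the proof. ∎

## 4. Error Bounds for Stable k-Partite Ranking Algorithms

We can now prove the main result. The idea is to evaluate $f_T$ on a second sample and compare it with the function trained on that sample.

*Proof of Theorem 3.* Let $S$ be an independent copy of $T$, and put $\Phi=\sigma\kappa(f_T-f_S)$. For every $g\in\mathcal H_K$, (5) and the minimality of $f_S$ give
$$\widehat{er}_S(f_T)\le\widehat{er}_S(f_S)+\|\Phi\|\le\widehat{er}_S(g)+\lambda\|g\|^2+\|\Phi\|.\tag{10}$$
Neither $f_T$ nor $g$ depends on $S$. Averaging over $S$ therefore yields
$$Z:=R(f_T)-\inf_g\big\{R(g)+\lambda\|g\|^2\big\}\le\mathbf E_S\|\Phi\|.$$

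By symmetry, $\mathbf E\Phi=0$. By Lemma 5, changing one of the $2M$ points of $(T,S)$ moves $\Phi$ by at most $c=2\sigma^2\kappa^2/(\lambda M)$. Put $s^2=Mc^2$. For $\theta>0$, Jensen's inequality, Lemma 6, and $\cosh y\le e^{y^2/2}$ give
$$\mathbf Ee^{\theta Z}\le\mathbf Ee^{\theta\|\Phi\|}\le2\,\mathbf E\cosh\|\theta\Phi\|\le2e^{\theta^2s^2}.\tag{11}$$
Markov's inequality with $\theta=\sqrt{\ln(2/\delta)}/s$ shows that $\mathbf P\{Z>2s\sqrt{\ln(2/\delta)}\}\le\delta$. This is (3). ∎

## 5. Consistency and Normalization

### 5.1. Consistency

It remains to put the result in the form (4).

*Proof of Corollary 4.* (a) A bounded convex function on a vector space is constant. Indeed, for $f,g\in\mathcal H_K$ and $0<u<1$,
$$l(g,v,v')\le(1-u)\,l(f,v,v')+u\,l\big(f+(g-f)/u,\,v,v'\big)\le l(f,v,v')+uB.$$
Let $u\to0$ and interchange $f$ and $g$. Thus $er_l(f_T)=\inf_{\mathcal H_K}er_l$ for every $T$, and (4) follows.

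(b) For $\mathcal E=R$, take $g=f^*$ in (3).

For $\mathcal E=er_l^w$, let $g$ minimize $\mathcal E+\lambda\|\cdot\|^2$. Since $\sum_{a<b}p_ap_b\le1/2$, the function $\mathcal E$ is $\sigma\kappa$-Lipschitz. Comparing each of the minimizers $g$ and $f_T$ with $0$ gives $\|g\|,\|f_T\|\le\sigma\kappa/\lambda$. Hence $\mathcal E(f_T)-\mathcal E(g)\le2\sigma^2\kappa^2/\lambda$. By (2), $\mathcal E=R+\mathcal E/M$, so whenever (3) holds,
$$\mathcal E(f_T)-\mathcal E(g)\le\lambda\|g\|^2+\frac{4\sigma^2\kappa^2}{\lambda}\sqrt{\frac{\ln(2/\delta)}M}+\frac{2\sigma^2\kappa^2}{\lambda M}.$$
Finally, $\mathcal E(g)+\lambda\|g\|^2\le\mathcal E(f^*)+\lambda\|f^*\|^2$. This gives (4) with the improved constants. ∎

In particular, if $\lambda\to0$ and $\lambda\sqrt M\to\infty$, then $er_l^w(f_T)\to\inf_{\mathcal H_K}er_l^w$ in probability.

### 5.2. The Unweighted Error

One might try to avoid the degeneracy in case (a) by requiring $l\le B$ only on a ball that contains $f^*$ and all outputs. The next example shows that (4) then fails for $er_l$. Thus the reweighting in case (b) is necessary.

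**Example 7.** Take three vertices with $V_a=\{v_a\}$ and $(p_1,p_2,p_3)=(4/9,4/9,1/9)$. Let $\varphi$ take the values $1,0,2$ on them, and let $K(v,v')=\varphi(v)\varphi(v')$. Then $\mathcal H_K=\{x\varphi:x\in\mathbb R\}$ and $\|x\varphi\|=|x|$. For the hinge loss $l(f,v,v')=(1-f(v)+f(v'))_+$,
$$er_l(x\varphi)=(1-x)_++(1+x)_++(1+2x)_+.$$
This has minimum $2$, attained at $f^*=-\varphi$, and is at least $3$ for $x\ge0$.

If $n_a$ sample points have rate $a$, the objective in (1) is
$$M^{-2}\big[n_1n_2(1-x)_++n_1n_3(1+x)_++n_2n_3(1+2x)_+\big]+\lambda x^2.$$
It decreases for $x\le-1$ and increases for $x\ge1$. So every output lies in the unit ball, where $l\le3$. By the law of large numbers, its derivative at $0$ tends to $(-16+4+8)/81<0$. With probability tending to one, the minimizer is therefore positive and $er_l(f_T)\ge3$. But for $B=3$, $\lambda=M^{-1/4}$, and $M'=M$, the right side of (4) tends to $2$.

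**Remark 8.** One can instead keep $er_l$ and reweight the algorithm. Draw a fixed number $n_a\ge1$ of points independently from each $\mathcal D_a$, and replace the weight $1/M^2$ in (1) by $1/(n_an_b)$. Then $R=er_l$ exactly.

The constant in (5) becomes $k(k-1)\sigma\kappa$. For a replacement within $V_a$, the constant in (6) becomes $4(k-1)\sigma\kappa/n_a$. By the argument for (7), such a replacement moves $\Phi=k(k-1)\sigma\kappa(f_T-f_S)$ by at most $c_a=2k(k-1)^2\sigma^2\kappa^2/(\lambda n_a)$. Thus (10) and (11) hold with $s^2=\sum_an_ac_a^2$. With confidence at least $1-\delta$,
$$er_l(f_T)\le\inf_g\big\{er_l(g)+\lambda\|g\|^2\big\}+\frac{4k(k-1)^2\sigma^2\kappa^2}{\lambda}\sqrt{\ln(2/\delta)\sum_{a=1}^k\frac1{n_a}}.$$

## 6. Conclusion

The learning rate of kernel-based k-partite ranking follows from the fact that two independent runs of the algorithm return nearly the same function. The gap between the expected and training errors of the output never has to be estimated. This removes the exchange of sample points, the separate deviation bound for $f^*$, the union bound, and the boundedness assumption. What remains is one stability estimate, one elementary induction, and the comparison (10).
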